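# Stochastic Mathematical Programs with Conic Complementarity Constraints: Reformulations and a Sharp √2 Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Fukushima removed the recourse variables from here-and-now stochastic programs with complementarity constraints by showing that the recourse cost, where finite, is a convex function of the residual alone. We determine how far this reformulation extends, for finitely many scenarios, when the nonnegative orthant is replaced by a proper cone in $\Re^m$. The answer depends on the set $P$ of recourse vectors of unit cost. The reformulation is exact for all data if and only if $P$ is affinely equivalent to a face of a Hanner polytope. Our main result is a lower bound independent of the dimension: unless $P$ is a polytope with the combinatorial type of such a face, the worst-case error factor is at least $\sqrt2$. A five-dimensional cone attains this value. The factor is infinite for nonpolyhedral cones. If $P$ has $k$ vertices and $m\ge3$ is fixed, it is at least of order $k^{2/(m-2)}$, and this exponent is optimal.

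**Key Words.** stochastic mathematical program with equilibrium constraints, here-and-now model, conic complementarity, recourse function, Hanner polytope, lower bound.

## 1 Introduction

Mathematical programs with equilibrium constraints describe decisions that must anticipate an equilibrium response [9]. With random data, a decision fixed in advance can seldom satisfy the equilibrium conditions in every scenario. The here-and-now model of Lin, Chen and Fukushima [6] therefore permits a correction, called a recourse, at a linear cost.

Lin and Fukushima [7] showed that the recourse can be eliminated. For $y\ge0$ and a residual $w$, a vector $z\ge0$ with $y\perp w+z\ge0$ exists exactly when $y[i]w[i]\le0$ for all $i$. The least cost is then $d^T\max(-w,0)$, which does not involve $y$ [7, Corollaries 3.1 and 3.2]. Both of their penalty methods rest on this fact. A recourse formulation of nonlinear complementarity problems, again over the orthant, is treated in [5]. Stochastic complementarity over second-order cones has been approached through expected residual minimization [8].

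In this paper, we ask for which cones the elimination survives, exactly or approximately. Let $K\subset\Re^m$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Let $K^*$ be its dual and let $d\in\operatorname{int}K$. Consider

$$\begin{array}{ll}\text{minimize}&f(x,y)+\sum_{\ell=1}^Lp_\ell d^Tz_\ell\\ \text{subject to}&(x,y)\in X,\quad y\in K,\quad z_\ell\in K^*,\\ &y\perp F_\ell(x,y)+z_\ell\in K^*,\quad\ell=1,\dots,L,\end{array}\tag{1.1}$$

where the probabilities $p_\ell$ are positive and the maps $F_\ell$ are affine. Put

$$Z(y,w):=\{z\in K^*\mid w+z\in K^*,\ y^T(w+z)=0\},$$
$$Q(y,w):=\min\{d^Tz\mid z\in Z(y,w)\},\qquad\theta(w):=Q(0,w),$$

with $\min\emptyset=+\infty$. The function $\theta$ is finite and sublinear. The counterpart of the reformulation [7, (4.3)] is

$$\begin{array}{ll}\text{minimize}&f(x,y)+\sum_{\ell=1}^Lp_\ell\,\theta(F_\ell(x,y))\\ \text{subject to}&(x,y)\in X,\quad y\in K,\quad Z(y,F_\ell(x,y))\ne\emptyset,\quad\ell=1,\dots,L.\end{array}\tag{1.2}$$

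We measure its error by the *gap*

$$\gamma(K,d):=\inf\{\gamma\ge1\mid Q(y,w)\le\gamma\,\theta(w)\text{ whenever }y\in K,\ Q(y,w)<+\infty\}.$$

We will see that this is the worst ratio of the optimal values of (1.1) and (1.2) when $f\ge0$, and that no continuous substitute for $\theta$ approximates $Q$ within a smaller factor. The gap is determined by the compact convex set

$$P:=\{z\in K^*\mid d^Tz=1\}.$$

A *Hanner polytope* is built from segments $[-1,1]$ by Cartesian products and free sums $\operatorname{co}\big((P_1\times\{0\})\cup(\{0\}\times P_2)\big)$. We call any nonempty face of such a polytope, including the polytope itself, a *Hanner face*. The orthant gives a simplex, which is a Hanner face. We prove the following.

- The gap equals $1$ exactly when $P$ is affinely equivalent to a Hanner face.
- If the gap is below $\sqrt2$, then $P$ is a polytope combinatorially equivalent to a Hanner face. The constant $\sqrt2$ is best possible for every $m\ge5$.
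- The gap is finite exactly when $K$ is polyhedral. If $m\ge3$ and $P$ has $k$ vertices, it is at least $k^{2/(m-2)}/(16m^3)$, and the exponent cannot be increased.

The closest geometric work is that of Hanner [3] and Hansen and Lima [4]. They characterize the centrally symmetric polytopes whose disjoint faces lie in parallel supporting hyperplanes, and we use their theorem in the appendix. The main point here is that an approximate condition, without any symmetry, forces the combinatorial structure up to a sharp constant that does not depend on the dimension.

Section 2 contains examples, including the extremal one. Section 3 relates the gap to the two problems, and Section 4 proves the lower bounds.

We use the following notation. The $i$th coordinate of $w$ is $w[i]$, and $|z|:=d^Tz$ for $z\in K^*$. For a face $G$ of $P$, $C(G)$ is the cone it generates and $L(G):=C(G)-C(G)$. Thus $C(P)=K^*$ and $L(G)\cap C(P)=C(G)$. We write $\langle A\rangle$ for the smallest face containing $A$, and similarly $\langle a,b\rangle$ and $\langle G,v\rangle$. Affine functions on $P$ are identified with linear functions on $L(P)$. A *facet function* of a polytope is a nonnegative affine function that vanishes on a facet and has maximum $1$. Standard facts on polytopes can be found in [16].

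## 2 Examples

The reformulation can be exact for cones that are not linear images of an orthant.

**Example 2.1** Let $K=\{(y_0,\bar y)\mid\|\bar y\|_\infty\le y_0\}$ and $d=(1,0)$. Then $P$ is a cross-polytope and

$$\theta(w_0,\bar w)=\max\{0,\,-w_0,\,(\|\bar w\|_1-w_0)/2\}.$$

Corollary 3.1 will show that $\gamma(K,d)=1$.

For the second-order cone, the error is unbounded.

**Example 2.2** Let $K$ be the second-order cone in $\Re^3$ and let $d=(1,0,0)$. Take $y=(1,-1,0)$, $a=(1,1,0)$ and $b=(1,\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi$. Then $Z(y,a-b)=\{b+ta\mid t\ge0\}$, so $Q(y,a-b)=1$. On the other hand, $\theta(a-b)=\sin(\alpha/2)$. Hence $\gamma(K,d)=+\infty$.

The third example is the extremal one.

**Example 2.3** Identify $\Re^5$ with

$$W:=\{z\in\Re^7\mid z[1]+z[2]=z[5]+z[6],\ \ z[3]+z[4]=z[5]+z[7]\}.$$

Let $K^*=W\cap\Re^7_+$ and $d^Tz=z[5]+\beta(z[6]+z[7])$, where $\beta=1/\sqrt2$. Two shortages can thus be covered jointly at price $1$, or separately at price $\beta$ each. We show that $\gamma(K,d)=\sqrt2$.

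Fix $y\in K$ and let $I$ be the set of coordinates that vanish on the face $K^*\cap y^\perp$. Suppose $Q(y,w)<+\infty$, and put $w^-:=\max(-w,0)$. Then $w[i]\le0$ for $i\in I$, and $Z(y,w)$ consists of the vectors $w^-+\xi\in W$ with $\xi\ge0$ and $\xi[i]=0$ for $i\in I$. Set

$$\begin{aligned}A&:=\max\{0,\ w^-[1]+w^-[2]-w^-[5]-w^-[6]\},\\ B&:=\max\{0,\ w^-[3]+w^-[4]-w^-[5]-w^-[7]\},\\ c&:=w^-[5]+\beta(w^-[6]+w^-[7]).\end{aligned}$$

Treating $\xi[1],\dots,\xi[4]$ as slack variables, we find that $Q(y,w)-c$ is the minimum of $\xi[5]+\beta(\xi[6]+\xi[7])$ subject to

$$\xi[5]+\xi[6]\ge A,\qquad\xi[5]+\xi[7]\ge B,\qquad\xi\ge0,\qquad\xi[i]=0\ \ (i\in I).$$

This remains true if $1,2\in I$, because then $5,6\in I$ and the first equation of $W$ contains no free variable. The case $3,4\in I$ is alike.

The same formula with $I=\emptyset$ gives $\theta(w)-c$. Since $1/2\le\beta\le1$,

$$\theta(w)-c\ge\beta\max\{A,B\},\qquad\theta(w)-c\ge(A+B)/2.$$

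If $5\notin I$, then $Q(y,w)-c\le\max\{A,B\}$. If $5\in I$, then $Q(y,w)-c=\beta(A+B)$. As $1/\beta=2\beta=\sqrt2$ and $c\ge0$, both cases give $Q(y,w)\le\sqrt2\,\theta(w)$. Equality holds for $I=\{1,3,5\}$ and $w=(-1,1,-1,1,0,0,0)$, where $A=B=1$ and $c=0$.

## 3 Reformulations

Minimizing over each $z_\ell$ turns (1.1) into (1.2) with $Q(y,F_\ell(x,y))$ in place of $\theta(F_\ell(x,y))$. The two problems therefore coincide when $\gamma(K,d)=1$.

For polyhedral $K$, Farkas' lemma shows that $Z(y,w)\ne\emptyset$ if and only if $v^Tw\le0$ for all $v$ in the smallest face of $K$ containing $y$. For the orthant, these are the constraints $y[i]w[i]\le0$ of [7].

Let $V_1$ and $V_2$ denote the optimal values of (1.1) and (1.2).

**Theorem 3.1** *(a) If $f\ge0$ and $\gamma(K,d)<+\infty$, then $V_2\le V_1\le\gamma(K,d)V_2$.*

*(b) If $1\le\kappa<\gamma(K,d)$, then $V_1>\kappa V_2$ for some instance with no variable $x$, $X=\Re^m$, $f=0$, $L=2$ and $F_\ell(y)=y+q_\ell$.*

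*(c) Let $\vartheta(y,w)$ be continuous on the set where $Q$ is finite, and suppose $\vartheta\le Q\le\kappa\vartheta$ there for some $\kappa\ge1$. Then $\kappa\ge\gamma(K,d)$.*

*Proof:* Part (a) follows from the definition of the gap.

(b) Choose $y^0\in K$ and $w$ with $\kappa\theta(w)<Q(y^0,w)<+\infty$. Put $q_1=-y^0$, $q_2=w-y^0$ and $p_2=p$. The point $y^0$ gives $V_2\le p\,\theta(w)$ and $V_1\le p\,Q(y^0,w)$.

Take feasible points $(y,z_1,z_2)$ of (1.1) with cost at most $V_1+p^2$, and let $p\downarrow0$. Then $z_1\to0$ and $z_2$ stays bounded. The first scenario says that $y$ is the projection of $y^0-z_1$ onto $K$, so $y\to y^0$. Hence every accumulation point of $z_2$ lies in $Z(y^0,w)$, and

$$\liminf_{p\downarrow0}V_1/p\ge Q(y^0,w)>\kappa\theta(w).$$

(c) For $t>0$ we have $Q(y,w)=Q(ty,w)\le\kappa\vartheta(ty,w)$. Letting $t\downarrow0$ gives $Q(y,w)\le\kappa\vartheta(0,w)\le\kappa\theta(w)$. ∎

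The next lemma gives upper bounds on the gap.

**Lemma 3.1** *Let $P$ be a polytope and let $\Gamma\ge1$. Suppose that for any disjoint nonempty faces $G,G'$ there is an affine function $u$ with $0\le u\le\Gamma$ on $P$, $u=0$ on $G$ and $u\ge1$ on $G'$. Then $\gamma(K,d)\le\Gamma$.*

*Proof:* Let $z$ attain $Q(y,w)$ and put $g=w+z$. If $z=0$ or $g=0$, then $\theta(w)=|z|$.

Otherwise, let $G$ and $G'$ be the faces whose cones contain $g$ and $z$, respectively, in their relative interiors. They are disjoint, since a small multiple of a common vertex could be subtracted from both $g$ and $z$. For any $z'\in Z(0,w)$, we then have

$$\Gamma|z'|\ge u(z')\ge-u(w)=u(z)\ge|z|.\qquad∎$$

**Theorem 3.2** *The gap is finite if and only if $K$ is polyhedral.*

*Proof:* "if": A polytope has finitely many faces, all exposed, so Lemma 3.1 applies with some $\Gamma$.

"only if": Let $a\ne b$ be exposed points of $P$, and let $y\in K$ vanish on $P$ only at $a$. Since $b$ is extreme, $b+\lambda a\in K^*$ forces $\lambda\ge0$. Thus $Q(y,ta-b)=1$ for $t\ge0$, and

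$$\theta(ta-b)\ge1/\gamma(K,d),\qquad t\ge0.\tag{3.1}$$

Take $t=1$. Since $\theta$ is continuous and $\theta(0)=0$, the exposed points of the compact set $P$ are uniformly separated, hence finite in number. By Straszewicz's theorem [11, Theorem 18.6], they are dense among the extreme points. So $P$ is a polytope. ∎

**Corollary 3.1** *If $P$ is affinely equivalent to a Hanner face, then $\gamma(K,d)=1$.*

*Proof:* Let $G,G'$ be disjoint proper faces of a Hanner polytope. We claim that some linear function with values in $[-1,1]$ on the polytope equals $-1$ on $G$ and $1$ on $G'$. This is clear for a segment, and whenever one of the faces is empty. In a product, disjoint nonempty faces are disjoint in some factor, and we use the function for that factor. In a free sum, each proper face is the convex hull of proper, possibly empty, faces of the summands, and we add the two functions. The claim follows by induction.

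Rescaling to $[0,1]$ and restricting to a face, we can apply Lemma 3.1 with $\Gamma=1$. ∎

## 4 Lower Bounds for the Gap

### 4.1 The threshold √2

Our main result is the following.

**Theorem 4.1** *Let $K\subset\Re^m$ be a proper cone and let $d\in\operatorname{int}K$.*

*(a) If $\gamma(K,d)<\sqrt2$, then $P$ is a polytope combinatorially equivalent to a Hanner face.*

*(b) $\gamma(K,d)=1$ if and only if $P$ is affinely equivalent to a Hanner face.*

*(c) For every $m\ge5$, there is a pair $(K,d)$ with $\gamma(K,d)=\sqrt2$ for which $P$ is not combinatorially equivalent to a Hanner face.*

The proof uses two known notions. A polytope is *2-level* if its facet functions take only the values $0$ and $1$ at vertices. It is *join-hull commutative* (JHC), in the terminology of abstract convexity [15], if the following holds: for every nonempty face $G$, every vertex $v$ and every vertex $b\in\langle G,v\rangle$, there is a vertex $t\in G$ with $b\in\langle v,t\rangle$. Both properties pass to faces, and JHC depends only on the combinatorial type.

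For vertices $a,b,c$ of a 2-level polytope,

$$c\in\langle a,b\rangle\iff a+b-c\text{ lies in the polytope, and then }a+b-c\text{ is a vertex}.\tag{4.1}$$

Indeed, both sides say that $\phi(c)\le\phi(a)+\phi(b)$ for every facet function $\phi$. Moreover, a point of the polytope at which all facet functions are integers is a vertex.

We need the following structure theorem, whose proof is deferred to the appendix.

**Theorem 4.2** *Every 2-level JHC polytope is affinely equivalent to a Hanner face.*

Call a polytope *tame* if it is combinatorially equivalent to a 2-level JHC polytope. We will show by induction on the dimension that a gap below $\sqrt2$ makes $P$ tame.

Fix $\gamma\in[1,\sqrt2)$. If $\gamma(K,d)\le\gamma$, then $P$ is a polytope by Theorem 3.2. Choosing $y$ to expose a face, we obtain the following property.

**(R)** *Let $G$ be a nonempty face of $P$ and let $w\in C(G)-C(P)$. If $z'$ and $w+z'$ belong to $C(P)$, then $w=g-z$ for some $g\in C(G)$ and $z\in C(P)$ with $|z|\le\gamma|z'|$.*

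Every face $\Pi$ of $P$ inherits (R). Indeed, if $G\subset\Pi$ and $w\in L(\Pi)$, then $z=g-w\in L(\Pi)\cap C(P)=C(\Pi)$.

In the next four lemmas, $P$ is any polytope of positive dimension with property (R). We let $s$ denote the smallest positive value taken by a facet function of $P$ at a vertex.

**Lemma 4.1** *A facet function that is positive at vertices $a$ and $t$ is positive at every vertex of $\langle a,t\rangle$.*

*Proof:* Let $\phi$ be the function and $H$ its facet, and assume $\tau:=\phi(a)/\phi(t)\le1$. Put $\kappa:=\gamma(\gamma-1)<3/5$. We first show that

$$1-\tau+|c|\le\kappa\tau\qquad\text{whenever }c\in C(H)\text{ and }a+\tau t-c\in C(P).\tag{4.2}$$

Since $a-\tau t\in L(H)$, property (R) with $z'=\tau t$ gives $a-\tau t=g-z$, where $g\in C(H)$, $z\in C(P)$ and $|z|\le\gamma\tau$.

Put $w=2a-g-c$. Then $w+z=a+\tau t-c\in C(P)$. Applying (R) to the face $\{a\}$, we get $w=\lambda a-\tilde z$ with $\tilde z\in C(P)$ and $|\tilde z|\le\gamma|z|$. Here $\tilde z=(\lambda-2)a+g+c$, and $\phi(\tilde z)\ge0$ gives $\lambda\ge2$. Therefore

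$$\gamma|z|\ge|g|+|c|=1-\tau+|z|+|c|.$$

Together with $|z|\le\gamma\tau$, this proves (4.2).

Inequality (4.2) holds for every facet and every pair of vertices outside it. With $c=0$, it yields $s\ge1/(1+\kappa)>5/8$.

Now suppose that a vertex $c_0\in\langle a,t\rangle$ lies in $H$. Every facet function that is positive at $c_0$ is at least $s$ at $a$ or at $t$. Hence $a+\tau t-\tau sc_0\in C(P)$. Then (4.2) gives $s\le\kappa<3/5$, a contradiction. ∎

The bound $s>5/8$ is too weak for the sharp constant. The induction hypothesis lets us improve it.

**Lemma 4.2** *If all nonempty proper faces of $P$ are tame, then $s\ge1/\gamma$.*

*Proof:* We may assume $s<1$, so that $\dim P\ge2$. Choose a facet $H$ with function $\phi$, and vertices $a,b$ with $\phi(a)=s$ and $\phi(b)=1$. Call a nonempty face $G$ of $H$ *good* if

- $G$ is a facet of some proper face $\Pi$ of $P$ containing $a$, and
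- $\phi$ is the only facet function of $P$ that vanishes on $G$ and is positive at $a$.

(a) A good face exists. The vector $a-sb$ lies in $L(H)$, but not in $C(H)$, because $a$ is extreme. So it violates an inequality defining $C(H)$. That is, some facet $\Pi$ of $P$, meeting $H$ in a ridge $G$, has a function $\psi$ with $\psi(a)<s\psi(b)\le s$. By the definition of $s$, we have $\psi(a)=0$. A ridge lies in only two facets, so $G$ is good.

(b) Let $G$ be a good face of least dimension, with its face $\Pi$. We claim that $a$ is the only vertex of $\Pi$ outside $G$. Suppose that $b'$ is another. Then $\dim G\ge1$.

In this paragraph, we compute in a 2-level JHC realization of $\Pi$. There, $a-b'$ is a nonzero vector parallel to $G$. Since $G$ is bounded, some facet $\Pi'$ of $\Pi$, meeting $G$ in a facet $G'$ of $G$, has a function $\eta$ with $\eta(a)<\eta(b')$. Thus $\eta(a)=0$ and $\eta(b')=1$. By JHC, $b'\in\langle a,t\rangle$ for a vertex $t\in G$. By (4.1), $e:=a+t-b'$ is a vertex, and it lies in $G$. From $\eta(e)=\eta(t)-1$ we obtain the combinatorial facts

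$$a\in\Pi',\qquad t\in G\setminus G',\qquad e\in G'\cap\langle a,t\rangle.$$

Return to $P$, and let a facet function $\psi$ vanish on $G'$ and be positive at $a$. Since $\psi(e)=0$, Lemma 4.1 gives $\psi(t)=0$. Hence $\psi$ vanishes on $\langle G',t\rangle=G$, and so $\psi=\phi$. Thus $G'$ is good, contrary to the choice of $G$.

(c) Take $g^0$ in the relative interior of $C(G)$. After multiplying $g^0$ by a large constant, we have $g^0+sb-a\in C(P)$. Indeed, a facet function vanishing on $G$ either vanishes at $a$ or equals $\phi$, and all the others are positive at $g^0$.

By (R) with $z'=sb$, we can write $g^0-a=g-z$ with $g\in C(G)$ and $|z|\le\gamma s$. Now $z\in L(\Pi)\cap C(P)=C(\Pi)$ and $\phi(z)=\phi(a)$. By (b), this means $z\in a+C(G)$. Therefore $1\le|z|\le\gamma s$. ∎

The constant $\sqrt2$ comes from the next step.

**Lemma 4.3** *If all nonempty proper faces of $P$ are tame, then $P$ is JHC.*

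*Proof:* Let $v$ and $b$ be vertices with $b\in\langle G,v\rangle$. Shrinking $G$, assume that no nonempty proper face of $G$ has this property. We must show that $G$ is a vertex, so suppose $\dim G\ge1$.

We have $G\ne P$, since otherwise $\{b\}$ would be a smaller choice. So $G$ is tame. In a 2-level polytope, the vertices outside a facet form a proper face, which lies in another facet. Hence $G$ has two facets $G_1,G_2$ that together contain all its vertices. By minimality, there are facet functions $\phi_1,\phi_2$ of $P$ such that $\phi_j$ vanishes on $\langle G_j,v\rangle$ and $\phi_j(b)>0$.

Call a vertex *double* if both $\phi_1$ and $\phi_2$ are positive there. The vertex $b$ is double, and $G$ has no double vertex. Let $E\supset G$ be a maximal face without double vertices. Then $v\notin E$, since otherwise $b\in E$. Put $\psi:=\phi_1+\phi_2$. Using Lemma 4.2, we have

$$\psi(v)=0,\qquad\psi\le1\text{ on }E,\qquad\psi\ge2/\gamma\text{ at double vertices}.\tag{4.3}$$

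The image of $C(P)$ in $L(P)/L(E)$ is a pointed polyhedral cone. Its extreme rays are the images of the faces that have $E$ as a facet. By the maximality of $E$, each such face contains a double vertex, whose image generates the ray. Consequently, there is a nonnegative combination $r$ of double vertices with $v-r\in L(E)$. Since $v\notin E$, we have $r\ne0$.

Apply (R) to $E$ and $w=v-r$, with $z'=r$. We get $v-r=g-z$, where $g\in C(E)$ and $|z|\le\gamma|r|$. Moreover, $z\in L(E)\cap C(P)=C(E)$. By (4.3),

$$\frac2\gamma|r|\le\psi(r)\le\psi(r)+\psi(g)=\psi(z)\le|z|\le\gamma|r|.$$

Thus $\gamma^2\ge2$, a contradiction. ∎

It remains to construct a 2-level realization. We replace every positive value of a facet function at a vertex by $1$ and show that this preserves the dimension. For the correspondence between realizations of a polytope and nonnegative matrices of the right rank and zero pattern, see [2]. The argument below is direct.

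**Lemma 4.4** *If all nonempty proper faces of $P$ are tame, then $P$ is tame.*

*Proof:* Lemmas 4.1–4.3 apply to $P$ and to each of its faces of positive dimension.

(a) Let $\Pi=\langle a,b\rangle$ for distinct vertices $a,b$. We show that every vertex $c\in\Pi$ has a partner vertex $e$ with $\langle c,e\rangle=\Pi$.

Choose a vertex $e\in\Pi$ with $\langle c,e\rangle$ maximal, and suppose that a facet function $\phi_0$ of $\Pi$ vanishes at both $c$ and $e$. By Lemma 4.2, every facet function $\phi$ of $\Pi$ satisfies $\phi(a)+\phi(b)\ge1/\gamma$. If every facet of $\Pi$ contained $c$ or $e$, then $r:=\gamma(a+b)-c-e$ would lie in $C(\Pi)$. This would give

$$1\le\phi_0(r)\le|r|=2\gamma-2<1.$$

So some facet $G$ of $\Pi$ contains neither $c$ nor $e$. By Lemma 4.1, $G$ is disjoint from $\langle c,e\rangle$. By JHC, $e\in\langle c,t\rangle$ for a vertex $t\in G$. Then $\langle c,t\rangle$ strictly contains $\langle c,e\rangle$, a contradiction.

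(b) For a vertex $a$, let $S(a)$ be the 0–1 vector, indexed by the facet functions $\phi$ of $P$, with entry $1$ exactly when $\phi(a)>0$.

The $\phi$-entry of $S(a)+S(b)$ is $0$ exactly when $\phi$ vanishes on $\langle a,b\rangle$. By Lemma 4.1, it is $2$ exactly when $\phi$ is positive on $\langle a,b\rangle$. Hence

$$\langle a,b\rangle=\langle c,e\rangle\ \Longrightarrow\ S(a)+S(b)=S(c)+S(e).\tag{4.4}$$

For a face $\Pi$ of $P$, let $\hat\Pi$ be the convex hull of the vectors $S(a)$ over the vertices of $\Pi$. This is the face of $\hat P$ on which the coordinates of the facets containing $\Pi$ vanish. The map $\Pi\mapsto\hat\Pi$ preserves and reflects inclusion, so $\dim\hat\Pi\ge\dim\Pi$.

For the reverse inequality, fix a facet $G$ of $\Pi$ and a vertex $v\in\Pi\setminus G$. Let $b$ be any vertex of $\Pi\setminus G$. By JHC, (a) and (4.4), there are vertices $t\in G$ and $e\in\Pi$ with

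$$S(b)=S(v)+S(t)-S(e).$$

Reading this equation at a facet of $P$ that meets $\Pi$ in $G$ shows that $e\in G$. Therefore $\dim\hat\Pi\le\dim\hat G+1$. By induction, $\dim\hat\Pi=\dim\Pi$ for every face $\Pi$.

(c) We check by induction on $\dim\Pi$ that every facet of $\hat\Pi$ has the form $\hat G$. This is clear for edges. In general, each facet of $\hat G$ has the form $\hat R$, where $R$ is a ridge of $\Pi$. Since $R$ lies in two facets of $\Pi$, both facets of $\hat\Pi$ through $\hat R$ have the required form. The facet–ridge graph of $\hat\Pi$ is connected, so all its facets do.

Thus $\hat P$ is combinatorially equivalent to $P$, and hence JHC. Its facet functions are the coordinates, so it is 2-level. ∎

*Proof of Theorem 4.1:* (a) Points are tame, so Lemma 4.4 and induction show that $P$ is tame. Now apply Theorem 4.2.

(b) If $\gamma(K,d)=1$, then Lemmas 4.2 and 4.3 with $\gamma=1$ show that $P$ itself is 2-level and JHC, and Theorem 4.2 applies. The converse is Corollary 3.1.

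(c) Hanner faces have gap $1$, so they are JHC by the proof of (b). It therefore suffices to show that JHC fails in Example 2.3. Write vertices up to scaling, using the unit vectors $e_i$ of $\Re^7$. Let $G$ be the edge with endpoints $t_1=e_2+e_6$ and $t_2=e_4+e_7$, and put

$$v=e_1+e_3+e_5,\qquad b=e_2+e_4+e_5.$$

No coordinate vanishes on both $G$ and $v$, so $b\in\langle G,v\rangle=P$. However, coordinate $4$ vanishes on $\langle v,t_1\rangle$ and coordinate $2$ vanishes on $\langle v,t_2\rangle$. Neither face contains $b$.

For $m>5$, take the product of this cone with $\Re^{m-5}_+$. Both $Q$ and $\theta$ are additive over the factors, so the gap remains $\sqrt2$. The polytope above is a face of the new one. ∎

The equivalence in Theorem 4.1(a) cannot be made affine. In Example 2.1 with $m=3$, replace $d$ by $(1,\epsilon,0)$ for a small $\epsilon>0$. All recourse costs change by factors in $[1-\epsilon,1+\epsilon]$, so the gap is at most $(1+\epsilon)/(1-\epsilon)$. But $P$ becomes a quadrilateral that is not a parallelogram, and so it is not 2-level.

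### 4.2 Cones with many extreme rays

Since polyhedral cones have finite gaps, one might try to treat other cones by polyhedral approximation. The next theorem shows how the gap must grow as extreme rays are added. Its packing argument is that of Bronshtein and Ivanov [1].

**Theorem 4.3** *Let $m\ge3$. If $P$ is a polytope with $k$ vertices, then*

$$\gamma(K,d)\ge\frac{k^{2/(m-2)}}{16m^3}.$$

*For each $m\ge3$, there are pairs $(K,d)$ with arbitrarily large $k$ and $\gamma(K,d)\le2m^2k^{2/(m-2)}$.*

*Proof:* (a) Write $\gamma=\gamma(K,d)$ and $n=m-1$. Let $U$ be the compact set of affine functions with values in $[0,1]$ on $P$. Linear programming duality gives $\theta(w)=\max_{u\in U}(-u(w))$. For distinct vertices $a,b$, letting $t\to\infty$ in (3.1) yields some $u\in U$ with $u(a)=0$ and $u(b)\ge1/\gamma$.

Let $u_a$ be the centroid of $\{u\in U\mid u(a)=0\}$. A nonnegative affine function on a convex body of dimension at most $n$ takes at least $1/(n+1)$ of its maximum at the centroid [13]. Hence $u_a(b)\ge1/(m\gamma)$ for every vertex $b\ne a$.

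By John's theorem [13], we may identify the affine hull of $P$ with $\Re^n$ so that $B\subset P\subset nB$, where $B$ is the Euclidean unit ball. Then $\|\nabla u_a\|\le1/2$. The outer unit normal $\nu_a:=-\nabla u_a/\|\nabla u_a\|$ at $a$ thus satisfies $\nu_a^T(a-b)\ge2/(m\gamma)$, and

$$\|(a+\nu_a)-(b+\nu_b)\|^2\ge4(a-b)^T(\nu_a-\nu_b)\ge\frac{16}{m\gamma}.$$

The ray $\{a+t\nu_a\mid t\ge1\}$ meets the sphere of radius $m$ at a point whose projection onto $P+B$ is $a+\nu_a$. Projection is nonexpansive, so these $k$ points have mutual distances at least $2\epsilon$, where $\epsilon:=2/\sqrt{m\gamma}<m$. Comparing volumes gives

$$k\epsilon^n\le(m+\epsilon)^n-(m-\epsilon)^n\le2n\epsilon(2m)^{n-1}.$$

Since $2n\le4^{n-1}$, we obtain $k\le(16m^3\gamma)^{(n-1)/2}$.

(b) Let $r=m-2$, let $N\ge1$ be an integer, and put $T=rN^2+1$. Let $P$ consist of the points $(\xi,t)\in[0,N]^r\times\Re$ with $t\le T$ and

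$$t\ge\sum_{i=1}^r\big((2j[i]+1)\xi[i]-j[i](j[i]+1)\big),\qquad j\in\{0,\dots,N-1\}^r.$$

Take $K^*$ to be the cone over $\{1\}\times P$, and $d$ the first unit vector. The vertices of $P$ are the points $(j,\|j\|^2)$ with $j\in\{0,\dots,N\}^r$, together with the corners of the box at height $T$. In particular, $k\ge N^r$.

The slack of each defining inequality is an integer in $[0,2T]$ at every vertex. Each nonempty proper face is an intersection of at most $m-1$ facets. The sum of their slacks vanishes on that face and is at least $1$ at all other vertices. Lemma 3.1 now gives

$$\gamma(K,d)\le2(m-1)T\le2m^2N^2\le2m^2k^{2/(m-2)}.\qquad∎$$

## 5 Conclusions

The elimination of recourse in [7] extends exactly to those cones and cost vectors whose unit-cost recourse set is affinely a Hanner face. Outside the combinatorial types of these faces, the worst-case error factor is at least $\sqrt2$, and this constant is attained. The factor is infinite for second-order cones of dimension at least three and semidefinite cones of order at least two. These errors are already approached by complementarity problems with two scenarios and the identity matrix. Our results concern the reformulation itself. We have not analyzed the convergence of penalty methods for the conic model.

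## Appendix: Proof of Theorem 4.2

We use two published results.

- If any two disjoint nonempty faces of a centrally symmetric polytope lie in distinct parallel supporting hyperplanes, then the polytope is affinely equivalent to a Hanner polytope. Hanner [3] showed that this condition is equivalent to the 3.2 intersection property, and Hansen and Lima [4] classified the finite-dimensional real spaces with that property.
- If a finite graph with at least two nodes has no induced path on four nodes, then the graph or its complement is disconnected [14].

The connection between such graphs and Hanner polytopes is known for unconditional bodies [10, 12].

Let $P$ be 2-level and JHC, and argue by induction on $\dim P$. A point is a Hanner face, so assume $\dim P\ge1$. Products of Hanner faces are Hanner faces. So are joins, up to affine equivalence: realize each of the two as a proper face, multiplying its polytope by a segment if necessary, and form the free sum. It is therefore enough to show that $P$ is a join of proper faces, a product of proper faces, or affinely a Hanner polytope.

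(a) We begin with three consequences of JHC.

(a1) *If $\phi$ is a facet function and $\phi(v)=\phi(b)=1$ at vertices $v,b$, then there is a vertex $t$ such that $\phi(t)=0$ and $t+v-b$ is a vertex.*

This is JHC for the facet $\{\phi=0\}$, combined with (4.1).

(a2) *If $G,E$ are nonempty faces, then every vertex of $\langle G,E\rangle$ lies in $\langle g,e\rangle$ for some vertices $g\in G$ and $e\in E$.*

Adjoin the vertices $v_1,v_2,\dots$ of $E$ to $G$ one at a time. By JHC, a vertex $b\in\langle G,v_1,\dots,v_j\rangle$ lies in $\langle t,v_j\rangle$ for a vertex $t$ of the preceding face. By induction, $t\in\langle g,E\rangle$ for a vertex $g\in G$. Thus $b\in\langle g,E\rangle$, and we apply JHC once more.

(a3) *Let $u$ be affine, with nonnegative integer values at vertices, and let $u\le1$ on a nonempty face $G$. Then there is an affine $u'\le u$, with values in $\{0,1\}$ at vertices, such that $u'=u$ on $G$.*

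Suppose $u(b)\ge2$ at a vertex $b$, and let $E$ be the possibly empty face $\{u=0\}$. By (a2) and (4.1), $u\le1$ on $\langle G,E\rangle$. So some facet function $\phi$ vanishes on $\langle G,E\rangle$ and equals $1$ at $b$. The function $u-\phi$ satisfies the same hypotheses and agrees with $u$ on $G$. Finitely many such subtractions give $u'$.

(b) Call two facet functions *orthogonal* if there is no vertex at which both equal $1$. Let $\mathcal G$ be the graph of this relation. We show that $\mathcal G$ has no induced path $\phi_1,\phi_2,\phi_3,\phi_4$.

Suppose it has one, and record the values of $(\phi_1,\phi_2,\phi_3,\phi_4)$ at each vertex. The three nonorthogonal pairs provide vertices

$$a:(1,0,0,1),\qquad b:(1,0,1,0),\qquad c:(0,1,0,1).$$

On the face $\{\phi_2+\phi_3=1\}$ we have $\phi_1+\phi_4\le1$. By (a3), there is a 0–1 affine function $u'\le\phi_1+\phi_4$ with $u'(b)=u'(c)=1$.

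By (a1), there are vertices $t$ and $t'=t+a-b$ with $\phi_1(t)=0$. The inequality $\phi_3(t')\ge0$ forces $\phi_3(t)=1$. So $t$ has values $(0,0,1,0)$, and $t'$ has values $(0,0,0,1)$.

Again by (a1), there are vertices $r$ and $r'=r+t'-c$ with $\phi_4(r)=0$. The inequality $\phi_2(r')\ge0$ forces $r$ to have values $(0,1,0,0)$. Therefore $u'(t)=u'(r)=0$, and

$$u'(r')=u'(a)-u'(b)-u'(c)\le-1,$$

which is impossible. Hence $\mathcal G$ or its complement is disconnected, and one of the cases (c)–(e) occurs.

(c) Suppose the complement of $\mathcal G$ is disconnected. The facet functions then split into nonempty sets $\mathcal A$ and $\mathcal B$, with each member of $\mathcal A$ orthogonal to each member of $\mathcal B$. At every vertex, all members of exactly one of these sets vanish. This partitions the vertices into those of two nonempty faces $P_1,P_2$. All facet functions vanish on $L(P_1)\cap L(P_2)$, so this intersection is $\{0\}$. Thus $P$ is the join of $P_1$ and $P_2$.

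(d) Suppose $\mathcal G$ is disconnected and $1-\phi_0$ is not a facet function for some facet function $\phi_0$. Let $\mathcal A$ be the component of $\phi_0$, and let $\mathcal B$ contain the remaining nodes. If $\phi$ and $1-\phi$ are both facet functions, they form a component by themselves. So $1-\phi$ is not a facet function for any $\phi\in\mathcal A$.

We claim that no edge $[a,b]$ of $P$ changes both some $\phi\in\mathcal A$ and some $\psi\in\mathcal B$. Suppose one does, with $\phi(a)=1$ and $\phi(b)=0$. We may assume $\psi(a)=0$ and $\psi(b)=1$. Otherwise, replace $\psi$ by a facet function that vanishes on $\{\psi=1\}$ and equals $1$ at $b$. This function is orthogonal to $\psi$ and so belongs to $\mathcal B$.

By (a3), there is a 0–1 affine function $u'\le\phi+\psi$ with $u'(a)=u'(b)=1$. Let $D$ be the set of vertices with $\phi=0$ and $\psi=1$. The function $u'$ equals $1$ at $b\in D$. It also vanishes somewhere on $D$. Otherwise, $u'-\psi$ would vanish on the facet $\{\phi=0\}$, and evaluation at $a$ would give $u'=\phi+\psi$. This is impossible because $\phi$ and $\psi$ are not orthogonal.

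Take any $v,v'\in D$ with $u'(v)=1$ and $u'(v')=0$. By (a1), there are vertices $t$ and $t'=t+v-v'$ with $\psi(t)=\psi(t')=0$. Then $u'(t')=1$, so $\phi(t')=\phi(t)=1$. Any facet function $\eta$ orthogonal to $\phi$ therefore vanishes at $t$ and $t'$, which gives $\eta(v)=\eta(v')$. Thus $\eta$ is constant on $D$. Since $\eta\in\mathcal A$ is not orthogonal to $\psi$, this constant is $1$.

Now choose a facet function $\eta_1$ vanishing on $\{\phi=1\}$. Since $\eta_1\ne1-\phi$, the face $\{\phi+\eta_1=1\}$ is proper, and some facet function $\eta_2$ vanishes on it. The functions $\eta_1,\eta_2$ are orthogonal to $\phi$ and to each other, yet both equal $1$ on $D$. This contradiction proves the claim.

Consider the space of directions along which all members of $\mathcal A$ are constant, and the corresponding space for $\mathcal B$. They intersect only in $0$. By the claim, every edge direction lies in one of them, so they are complementary. The facet inequalities split accordingly, and $P$ is a product of two proper faces.

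(e) Finally, suppose that $1-\phi$ is a facet function whenever $\phi$ is. Choose vertices $c,e$ with $\langle c,e\rangle$ maximal. If some $\phi$ vanished at both, JHC for the facet $\{\phi=1\}$ would give a vertex $t$ in that facet with $e\in\langle c,t\rangle$, contradicting maximality. Applying this to $\phi$ and $1-\phi$, we get $\phi(c)+\phi(e)=1$ for all $\phi$. So $P$ is symmetric about $(c+e)/2$, which we take as the origin.

Let $G,E$ be disjoint nonempty faces, and suppose $\langle G,-E\rangle=P$. Fix a vertex $v\in E$. By (a2) and (4.1), there are vertices $g\in G$ and $v'\in E$ with $g-v'-v\in P$. By symmetry, $v+v'-g\in P$. Then $g\in\langle v,v'\rangle\subset E$, a contradiction.

Hence some facet contains $G$ and $-E$, so $G$ and $E$ lie in opposite facets. By the theorem of Hanner and of Hansen and Lima, $P$ is affinely equivalent to a Hanner polytope. ∎
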